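\documentclass[11pt,letterpaper,onecolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{\bfseries\Large Shared Attention Mass: A Short Proof of\\
Conditional Stability for Context Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting tokens partway through a transformer changes later attention in two ways: some keys disappear, and the surviving states drift. The conditional stability theorem of EntroPrefill bounds the resulting error in the first-token logits. Its proof estimates the two effects separately and joins them through an auxiliary computation. We prove the same theorem, with the same hypotheses and constants, from one observation. The full and pruned attention rows share a common part of mass at least $1-\eta-\varepsilon$, where $\eta$ is the deleted mass and $\varepsilon$ is the score drift. No separate deletion lemma, softmax Lipschitz estimate, or auxiliary computation is needed, and the only analytic inequality is $\exp(-\varepsilon)\ge1-\varepsilon$. The argument also covers replacement of context. It simplifies the guarantee but does not remove its dependence on deep-layer attention.
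\end{abstract}

\section{Introduction \& Related Work}

Mid-prefill pruning runs the first layers of a transformer on a whole prompt and the remaining layers on a subset of its tokens. The main stability result of EntroPrefill \citep[Theorem~6.2]{entroprefill} bounds the change in the output in terms of the attention that the unpruned model would have paid to the deleted tokens. The other theorems of that paper concern how to choose the deleted set. The stability theorem holds for any such choice, and it is the subject of this note.

The existing proof has two branches. The first freezes all states and shows that deleting attention mass $\eta$ moves a head output by at most $2V\eta$, where $V$ bounds the values. Estimates of this kind appear in Ada-KV and in the theory of top-$k$ attention \citep{feng2024,tzachristas2025}. The second freezes the support and proves that a block is Lipschitz, by bounding the softmax Jacobian and integrating it along a segment; compare \citep{edelman2022}. Each branch is carried through the block. They are then joined by applying the pruned block to the unpruned states. Tong, Zeng, and Zhang use the same scheme for padding tokens \citep[Proposition~F.4]{tong2026}.

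Other softmax estimates can be substituted into the second branch. Two-sided bounds on probability ratios avoid the Jacobian \citep{yang2024,calver2026}, and the optimal total-variation bound is known \citep{cohen2023,wu2026}. These estimates compare distributions with the same support, so substituting them leaves both branches in place. Sprungk's total-variation bounds for Bayesian posteriors similarly treat changes of log-likelihood and changes of prior separately \citep[Theorem~8]{sprungk2020}.

We compare the full and pruned computations directly, by writing down weights that lie below both attention rows. The ingredients are classical. Removing a common part from two distributions is the coupling idea associated with Doeblin \citep[Section~4.2]{levin2017}. Dividing by the larger of two normalizers is familiar from the Massera--Sch\"affer inequality \citep{massera1958}. The contribution here is the observation that a single choice of common part handles deletion, score drift, and value drift together, and gives exactly the constants of \citep{entroprefill}. The complete proof consists of Lemma~\ref{lem:shared} and its application in Theorem~\ref{thm:main}. It relies on none of the cited results.

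\section{Problem Formulation}

\subsection{Full and reduced trajectories}

We use the model and constants of \citep[Sections~2 and~6.2]{entroprefill}. Unmarked norms are Euclidean for vectors and spectral for matrices, and $[u]=\{1,\ldots,u\}$. A state $X$ has one row $X_j$ for each position $j$ in its support. Block $l\in[L]$ is the map $F_l$ given by
\begin{equation}
 B_l(X)=X+O_l\operatorname{Attn}_l(N_l(X)),\qquad
 F_l(X)=B_l(X)+\operatorname{MLP}_l(\overline N_l(B_l(X))),
 \label{eq:block}
\end{equation}
where the normalizers $N_l,\overline N_l$, the matrix $O_l$, and the MLP act on each row.

Head $h$ forms $q_j,k_j,v_j\in\mathbb R^d$ from $N_l(X_j)$ by affine maps with linear parts $W^Q_{l,h}$, $W^K_{l,h}$, $W^V_{l,h}$. Heads may share these maps, as in grouped-query attention. Queries and keys may also undergo a fixed rotation determined by the original position $j$. At position $u$, the weights $A^{l,h}_{u,j}(X)$ are the softmax of the scores $q_u\cdot k_j/\sqrt d$ over supported positions $j\le u$, and are zero elsewhere. The head returns $\sum_jA^{l,h}_{u,j}v_j$, and $\operatorname{Attn}_l$ concatenates the heads.

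Fix a pruning layer $l^*$, a removed set $E\subset[T]$, and the retained set $R=[T]\setminus E$, which contains the final query position. The full trajectory is $X^l=F_l(X^{l-1})$ on support $[T]$. The reduced trajectory is $Y^{l^*}=X^{l^*}|_R$ and $Y^l=F_l(Y^{l-1})$ on support $R$ for $l>l^*$. Their discrepancy and the discarded reference mass are
\begin{equation}
 \Delta_l=\max_{u\in R}\norm{X^l_u-Y^l_u},\qquad
 \eta^{\rm ref}_{l,h}=\max_{u\in R}\sum_{j\in E}A^{l,h}_{u,j}(X^{l-1}).
 \label{eq:delta}
\end{equation}
A readout maps the final query rows of $X^L$ and $Y^L$ to logits $z$ and $\widetilde z$.

\subsection{Domain bounds and constants}
\label{sec:bounds}

Assume that $N_l$ and $\overline N_l$ are Lipschitz with constants $c_l$ and $\bar c_l$, and that $\operatorname{MLP}_l$ is $f_l$-Lipschitz on its normalized inputs. Assume also that queries, keys, and values formed from normalized inputs have norms at most $\overline Q_{l,h}$, $\overline K_{l,h}$, and $V_{l,h}$. Put $R_l=1+f_l\bar c_l$ and
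\begin{align}
 a_{l,h}&=\frac{c_l}{\sqrt d}\Big(\overline Q_{l,h}\norm{W^K_{l,h}}
   +\overline K_{l,h}\norm{W^Q_{l,h}}\Big),
 & b_{l,h}&=c_l\norm{W^V_{l,h}}+2V_{l,h}a_{l,h},
 \label{eq:ab}\\
 K_l&=R_l\Big(1+\norm{O_l}\sqrt{\textstyle\sum_hb_{l,h}^2}\Big),
 & e_l&=2R_l\norm{O_l}\sqrt{\textstyle\sum_h(V_{l,h}\eta^{\rm ref}_{l,h})^2}.
 \label{eq:Ke}
\end{align}

\section{Shared Mass of Two Attention Rows}

Consider real scores $s_j,s'_j$ and value vectors $v_j,v'_j$, indexed by nonempty finite sets $S$ and $S'$ respectively. Write
\[
 Z=\sum_{j\in S}\exp s_j,\qquad p_j=\frac{\exp s_j}{Z},\qquad o=\sum_{j\in S}p_jv_j,
\]
and define $Z',p'_j,o'$ in the same way on $S'$.

\begin{lemma}[Shared-mass bound]
\label{lem:shared}
Suppose that all values have norm at most $V$, that $p$ and $p'$ each give mass at least $1-\eta$ to a set $J\subseteq S\cap S'$, and that $|s_j-s'_j|\le\varepsilon$ and $\norm{v_j-v'_j}\le\delta$ for $j\in J$, where $\eta,\varepsilon,\delta\ge0$. Then
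\begin{equation}
 \norm{o-o'}\le\delta+2V(\eta+\varepsilon).
 \label{eq:shared}
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, assume $Z\ge Z'$. For $j\in J$, the weight
\[
 m_j=\frac{\exp(s_j-\varepsilon)}{Z}
\]
is then at most both $p_j$ and $p'_j$. These weights have total $M=\exp(-\varepsilon)\,p(J)\ge(1-\varepsilon)\,p(J)\ge1-\eta-\varepsilon$. Subtract $\sum_Jm_jv_j$ from $o$ and $\sum_Jm_jv'_j$ from $o'$. The two subtracted vectors differ by at most $M\delta\le\delta$. Each remainder is a nonnegative combination of values with total weight $1-M$, so it has norm at most $V(\eta+\varepsilon)$.
\end{proof}

Ordering the normalizers is what gives the required constant. Estimating their ratio instead would put a second factor $\exp(-\varepsilon)$ into $m_j$ and double the $\varepsilon$ term. With $Z\ge Z'$, the ratio never has to be estimated, and the two supports are free to differ.

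\section{Conditional Output Stability}

\subsection{Direct comparison of the trajectories}

\begin{theorem}[Conditional first-token perturbation; Theorem~6.2 of \citep{entroprefill}]
\label{thm:main}
With the assumptions of Section~\ref{sec:bounds},
\begin{equation}
 \Delta_L\le\sum_{j=l^*+1}^{L}e_j\prod_{s=j+1}^{L}K_s.
 \label{eq:main}
\end{equation}
For a readout that is $\Lambda$-Lipschitz from the Euclidean norm to $\ell_\infty$, one also has $\norm{z-\widetilde z}_\infty\le\Lambda\Delta_L$.
\end{theorem}
\begin{proof}
Fix a layer $l>l^*$, a position $u\in R$, and a head $h$. Write $\Delta=\Delta_{l-1}$, and mark quantities of the reduced trajectory with primes. The two attention rows have supports $S=[u]$ and $S'=J=R\cap[u]$, both containing $u$. Thus $p(J)\ge1-\eta^{\rm ref}_{l,h}$ and $p'(J)=1$.

At retained positions the normalized inputs differ by at most $c_l\Delta$, and both trajectories use the same biases and rotations. Hence, for $j\in J$,
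\[
 \norm{v_j-v'_j}\le c_l\norm{W^V_{l,h}}\Delta,\qquad
 |s_j-s'_j|\le\frac{\norm{q_u}\norm{k_j-k'_j}+\norm{q_u-q'_u}\norm{k'_j}}{\sqrt d}
 \le a_{l,h}\Delta.
\]
By Lemma~\ref{lem:shared}, the head outputs differ by at most $b_{l,h}\Delta+2V_{l,h}\eta^{\rm ref}_{l,h}$.

The rest of the block concatenates the heads, applies $O_l$, adds the input row, and applies the $R_l$-Lipschitz map $x\mapsto x+\operatorname{MLP}_l(\overline N_l(x))$. Maximizing over $u\in R$ gives
\[
 \Delta_l\le R_l\Big(\Delta+\norm{O_l}
 \sqrt{\textstyle\sum_h\big(b_{l,h}\Delta+2V_{l,h}\eta^{\rm ref}_{l,h}\big)^2}\Big)
 \le K_l\Delta_{l-1}+e_l,
\]
where the second step is the Euclidean triangle inequality over heads. Since $\Delta_{l^*}=0$, induction gives~\eqref{eq:main}. The final query position lies in $R$, so the two readout inputs differ by at most $\Delta_L$, and the logit bound follows.
\end{proof}

The decision-margin statement \citep[Corollary~6.3]{entroprefill} follows as before. The gap between any two logits changes by at most $2\Lambda\Delta_L$, so a token that leads by more than this amount remains the greedy choice.

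\subsection{Replacement of context}

Lemma~\ref{lem:shared} allows both rows to attend outside $J$. The same proof therefore compares two different prunings, or two computations in which the states outside $R$ are unrelated.

\begin{corollary}[Two contexts with a common core]
\label{cor:core}
Let $X^l$ and $Y^l$, for $l^*\le l\le L$, be trajectories of the same blocks on supports $I,I'\supseteq R$, with $X^{l^*}|_R=Y^{l^*}|_R$. Under the assumptions of Section~\ref{sec:bounds}, the conclusions of Theorem~\ref{thm:main} hold when $\eta^{\rm ref}_{l,h}$ is replaced by the largest mass that a row $u\in R$ of either trajectory places outside $R$ at layer $l$ and head $h$.
\end{corollary}
\begin{proof}
Take $S=I\cap[u]$, $S'=I'\cap[u]$, and $J=R\cap[u]$ in the preceding proof.
\end{proof}

Comparing each trajectory with the computation on $R$ alone would add two error bounds. The corollary charges only the larger of the two outside masses.

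\section{Scope and Comparison of Proofs}

Theorem~\ref{thm:main} has the hypotheses and constants of the original. The score estimate, the passage through the residual and MLP maps, and the final recurrence are the routine steps that define those constants, and we take them from \citep{entroprefill}. Lemma~\ref{lem:shared} replaces everything else: the deletion lemma with its conditional averages, the softmax Jacobian bound and its integration, the splitting of a head error into value and probability terms, and the evaluation of the reduced block on reference states. The block is traversed once instead of twice.

We do not claim that the constants are optimal. Inserting the sharp softmax estimate \citep{cohen2023,wu2026} into the two-branch proof replaces $2V_{l,h}a_{l,h}$ by $V_{l,h}a_{l,h}$ in~\eqref{eq:ab}, at the cost of a longer argument. The practical limits of the theorem are also unchanged. The masses $\eta^{\rm ref}_{l,h}$ belong to layers that a pruned run never evaluates in full, the products of the $K_l$ can be large, and only the first generated token is covered.

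\section{Conclusion}

Deleted keys and perturbed scores both reduce the mass that two attention rows share, by at most $\eta$ and $\varepsilon$ respectively. Bounding this one quantity gives the layer recurrence directly, and with it the full conditional stability theorem.

\appendix
\section{Normalizer Constants without a Jacobian}

The theorem takes the normalizer bounds as hypotheses, so this appendix is not part of its proof. The explicit values in \citep[Appendix~A]{entroprefill} come from the eigenvalues of a Jacobian. They also follow from the inner-product identity behind the Dunkl--Williams inequality \citep{dunkl1964}.

Let $d_m$ be the model width and $\epsilon_{\rm LN}>0$. Let $P$ be the orthogonal projection onto mean-zero vectors for LayerNorm, or the identity for RMS normalization. Put $\hat x=(Px,\sqrt{d_m\epsilon_{\rm LN}})\in\mathbb R^{d_m+1}$. The normalizer with scale $\gamma$ and bias $\beta$ is
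\[
 N(x)=\sqrt{d_m}\;\gamma\odot\frac{Px}{\norm{\hat x}}+\beta,
\]
and $Px/\norm{\hat x}$ consists of the first $d_m$ coordinates of the unit vector $\hat x/\norm{\hat x}$. Thus $\norm{N(x)}\le\sqrt{d_m}\norm{\gamma}_\infty+\norm{\beta}$, which bounds the queries, keys, and values. Expanding squares gives
\[
 \norm{\hat x}\norm{\hat y}
 \left\lVert\frac{\hat x}{\norm{\hat x}}-\frac{\hat y}{\norm{\hat y}}\right\rVert^2
 =\norm{\hat x-\hat y}^2-\big(\norm{\hat x}-\norm{\hat y}\big)^2\le\norm{x-y}^2.
\]
Since $\norm{\hat x}\norm{\hat y}\ge d_m\epsilon_{\rm LN}$, the map $N$ is Lipschitz with constant $\norm{\gamma}_\infty/\sqrt{\epsilon_{\rm LN}}$.

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{3pt}
\bibitem{entroprefill} Inbasekaran S. EntroPrefill: R\'enyi-guided context pruning with conditional stability guarantees for retrieval-augmented generation. 2026. \url{https://arxiv.org/abs/2610.09757}.
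\bibitem{feng2024} Y. Feng et al. Ada-KV: Optimizing KV cache eviction by adaptive budget allocation for efficient LLM inference. 2024. \url{https://arxiv.org/abs/2407.11550}.
\bibitem{tzachristas2025} G. Tzachristas et al. A mathematical theory of top-$k$ sparse attention via total variation distance. 2025. \url{https://arxiv.org/abs/2512.07647}.
\bibitem{edelman2022} B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022. \url{https://arxiv.org/abs/2110.10090}.
\bibitem{tong2026} X. Tong, Y. Zeng, and J. Zhang. Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. 2026. \url{https://arxiv.org/abs/2610.23528}.
\bibitem{yang2024} A. Yang, L. Strobl, D. Chiang, and D. Angluin. Simulating hard attention using soft attention. 2024. \url{https://arxiv.org/abs/2412.09925}.
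\bibitem{calver2026} D. Calver. Runtime-certified bounded-error quantized attention. 2026. \url{https://arxiv.org/abs/2605.20868}.
\bibitem{cohen2023} S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. 2023. \url{https://arxiv.org/abs/2309.02413}.
\bibitem{wu2026} L. Wu and B. C. Xu. Behavioral consistency in machine learning. 2026. \url{https://arxiv.org/abs/2606.07581}.
\bibitem{sprungk2020} B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. Inverse Problems, 2020. \url{https://arxiv.org/abs/1906.07120}.
\bibitem{levin2017} D. A. Levin and Y. Peres. Markov Chains and Mixing Times. Second edition, American Mathematical Society, 2017.
\bibitem{massera1958} J. L. Massera and J. J. Sch\"affer. Linear differential equations and functional analysis, I. Annals of Mathematics, 67(3):517--573, 1958.
\bibitem{dunkl1964} C. F. Dunkl and K. S. Williams. A simple norm inequality. American Mathematical Monthly, 71(1):53--54, 1964.
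\end{thebibliography}
\end{document}
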